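# Finite-Sample Conformal Tail Risk Control for Arbitrary Distortions and Extreme Quantile Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The outputs of a language model can be filtered so that a tail risk of their human-rated harm stays below a target. Chen, Shen, Deng and Lei calibrate the filter with a normal approximation to an L-statistic. Their guarantee is asymptotic, and it assumes a fixed distortion with bounded weights and a continuous score distribution. We add to the normal bound one term, computed from the sample, that measures how far the L-statistic is from linear. The corrected bound is valid for every sample size, every distribution on $[0,1]$ and every distortion, and its width satisfies a nonasymptotic oracle inequality. The inequality applies where the delta method does not, including quantile levels that tend to one and weights that are unbounded. It gives a second-order rate that is uniform over distortions and optimal up to logarithms. It also locates two thresholds beyond which no valid bound can have the normal width.

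## 1 Introduction

The harm done by a large language model (LLM) is concentrated in a small fraction of its responses. A useful guarantee must therefore concern the upper quantiles of the harm. Human ratings are expensive, so these quantiles are estimated from few observations, and large-sample approximations are then least reliable.

Chen, Shen, Deng and Lei [4] control a distortion risk measure, that is, a weighted average of quantiles. They threshold a machine score and choose the threshold by inverting the normal confidence bound of an L-statistic. Their Theorem 3.3 gives risk control with limiting probability at least $1-\delta$. It assumes a bounded weight function, a continuous and strictly increasing score distribution, and a continuous and strictly increasing risk curve. Shi et al. [14] report that this bound undercovers in experiments. Their alternative targets the empirical risk of a finite test batch rather than the population risk.

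Finite-sample bounds for the population risk usually come from a confidence band for the distribution function [8, 16, 17]. A band protects all distortions at once and in general does not attain the normal width. For the mean, Romano and Wolf [12] showed that finite-sample validity and the normal width are compatible. Other constructions include that of Austern and Mackey [1] and Gaffke's bound [5], proved valid in [19] and efficient in [11]. Kania [6] characterizes the coherent risks that can be estimated uniformly. Mason and Shorack [9] characterize asymptotic normality of L-statistics with regularly varying weights.

In this work, we construct one confidence bound that removes all three assumptions above and holds at every sample size, given a known range for the scores. We control its width by an inequality that holds for every distortion and distribution, and we draw three consequences. First, along arbitrary sequences of distortions and distributions that satisfy a tail condition, the bound has the normal width whenever the L-statistic has its usual linear normal approximation. Second, for spectral risks the normal width is attainable in general exactly when the top $u$-fraction of quantiles has weight $o(\sqrt u)$. Third, for smooth distributions of full support and any distortion on the top $N/n$ fraction of levels, the bound is within $N^{1/4}/n$ of the normal bound up to logarithms, and this order cannot be improved. The results are theoretical, and the constant our proof gives for the correction is very large.

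## 2 Risk control for LLM outputs

### 2.1 Problem setup

We use the framework of [4]. For a prompt $x$, the LLM generates a candidate set $\mathcal C(x)$. Each response $y$ has a machine score $r_m(y)$ and a human score $r(y)\in[0,1]$. For $\lambda$ in a set $\Lambda\subset\mathbb R$, put
$$\mathcal C_\lambda(x)=\{y\in\mathcal C(x):r_m(y)<\lambda\},\qquad r_\lambda(x)=\max_{y\in\mathcal C_\lambda(x)}r(y).$$
An empty set means abstention and has score $0$. We write $F_\lambda$ for the distribution function of $r_\lambda(x)$.

### 2.2 Risk measures

For a distribution function $G$ on $[0,1]$ and $u\in\mathbb R$, let $Q_G(u)=\int_0^1\mathbf 1\{G(r)<u\}\,dr$. This is the quantile function on $(0,1]$, extended by $0$ on the left and by $1$ on the right. A *distortion* is any probability measure $\psi$ on $(0,1]$, and its risk is
$$R_\psi(G)=\int Q_G\,d\psi=\int_0^1\psi\big((G(r),1]\big)\,dr.$$
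A point mass at $\beta$ gives $\mathrm{VaR}_\beta$, and the uniform law on $[\beta,1]$ gives $\mathrm{CVaR}_\beta$. The risk is *spectral* if $\psi$ has a nondecreasing density. We write $\bar\psi(u)=\psi((1-u,1])$.

## 3 Distortion risk control via corrected L-statistics

### 3.1 Theoretical setting

Fix $\delta\in(0,1/2)$ and let $z=\Phi^{-1}(1-\delta)$. Let $r_1,\dots,r_n$ be i.i.d. from $F$, with empirical distribution $\hat F$. Write $Q=Q_F$, $R=R_\psi(F)$ and $\hat R=R_\psi(\hat F)$. A statistic $\tilde R^+$ is a *valid bound* if $\mathbb P(R\le\tilde R^+)\ge1-\delta$ for every $F$ on $[0,1]$.

Throughout, $\langle t\rangle=\max\{1,|t|\}$. Constants $C$ are absolute, and constants $C_\delta$ depend only on $\delta$.

### 3.2 A corrected L-statistic

The sample quantile function is the population quantile function read at randomly shifted levels. Over a short range of levels the shift is nearly constant, and a function is nearly affine exactly when its shift is. The sample can therefore certify its own linear approximation. The following construction makes this precise.

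**Standard error.** Put $v(p)=\max\{p(1-p),1/n\}$ and $\tau(p)=\sqrt{v(p)/n}$. Using difference quotients of quantiles, as Siddiqui did [15], define
$$\kappa_G(dp)=\frac{Q_G(p+\tau(p))-Q_G(p-\tau(p))}{2\tau(p)}\,\psi(dp),\qquad s(G)^2=\frac1n\iint(p\wedge p'-pp')\,\kappa_G(dp)\,\kappa_G(dp').$$

**Cells.** Let $\ell(p)$ be $\log\{p/(1-p)\}$ clipped to $[-\log n,\log n]$. Let $p_*$ be the smallest median of $\psi$, and put $\theta(p)=\ell(p)-\ell(p_*)$. For $1\le j\le J=\lceil\log_{16}(n+1)\rceil$ and $i\in\mathbb Z$, the *cell* $I=(j,i)$ has the hat function
$$\chi_I(p)=\big(1-|4^j\theta(p)-i|\big)_+.$$
Let $\mathcal P_j$ be the set of cells of level $j$ with $\chi_I\not\equiv0$. Their hats sum to one. Let $v_I$ be the maximum of $v$ on the support of $\chi_I$. For a constant $A$, set
$$\omega_I=\max\{2^{-j},(nv_I)^{-1/4}\}\le1,\qquad T_I=A\,(j+|i|4^{-j}).$$

**Nonlinearity.** Define
$$L_I^G(t)=\int\chi_I(p)\,Q_G(p+t\tau(p))\,d\psi(p),\qquad k_I(G)=\frac{L_I^G(1)-L_I^G(-1)}2,$$
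$$e_I(G,T)=\omega_Ik_I(G)+\sup_{|t|\le T}\frac{|L_I^G(t)-L_I^G(0)-t\,k_I(G)|}{\langle t\rangle^3},\qquad E_j^{(m)}(G)=\sum_{I\in\mathcal P_j}e_I(G,T_I^m).$$

**The bound.** Let $\Pi(a,s)=a\log^6(e^6+s/a)$, with $\Pi(0,s)=0$. This function is nondecreasing in both arguments. With $\hat s=s(\hat F)$ and $\hat\Delta=\min_{j\le J}j^3E_j^{(2)}(\hat F)$, set
$$\hat R^\pm=\hat R\pm\big\{z\hat s+A\,\Pi(\hat\Delta,\hat s)\big\}.$$

Replacing a population error term by its empirical version is the idea behind empirical Bernstein bounds and behind [1]. Here the term is the error of linearization.

**Theorem 3.1.** *There is a constant $A$, depending only on $\delta$, such that the following hold for every $n\ge1$, every distortion $\psi$ and every $F$ on $[0,1]$.*

*(a) $\mathbb P(R\le\hat R^+)\ge1-\delta$ and $\mathbb P(R\ge\hat R^-)\ge1-\delta$.*

*(b) For every $j\le J$ and $w\ge1$, with probability at least $1-e^{-w}-16^{-j}$,*
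$$\big|\hat R^+-\hat R-z\,s(F)\big|\le C_\delta\,w^3\,\Pi\big(j^3E_j^{(3)}(F),\,s(F)\big).$$

We fix this $A$ from now on. All proofs are in Appendix A.

### 3.3 Conformal distortion risk control in finite samples

Given i.i.d. rated prompts $x_1,\dots,x_n$, let $\hat R^+(\lambda)$ be the bound computed from $r_\lambda(x_1),\dots,r_\lambda(x_n)$. As in [3, 4], define
$$\hat\Lambda=\{\lambda\in\Lambda:\hat R^+(\lambda')\le\alpha\text{ for all }\lambda'\in\Lambda\text{ with }\lambda'\le\lambda\}.$$

**Theorem 3.2.** *For every $n$, $\alpha$ and $\psi$,*
$$\mathbb P\big(R_\psi(F_\lambda)\le\alpha\text{ for all }\lambda\in\hat\Lambda\big)\ge1-\delta.$$
*On this event, for any $\hat\lambda\in\hat\Lambda$, every rule that picks a response from $\mathcal C_{\hat\lambda}(x)$ has risk at most $\alpha$.*

No continuity is assumed. This matters for LLM filtering, since $F_\lambda$ has an atom at zero whenever abstention has positive probability.

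## 4 Tightness of the corrected bound

### 4.1 Arbitrary sequences of risks and distributions

Let $\psi$ and $F$ depend on $n$. We say that the *normal approximation holds* with standard error $s_n>0$ if
$$\frac{\hat R-R}{s_n}=\frac1{\sqrt n}\sum_{i=1}^n\varphi_n(r_i)+o_P(1)\xrightarrow{d}N(0,1)\tag{1}$$
for nondecreasing functions $\varphi_n$ with mean zero and variance one under $F$. We also ask that levels far from the median of $\psi$ contribute little:
$$\lim_{a\to\infty}\limsup_{n\to\infty}\frac1{s_n}\int_{|\theta|>a}\Omega\,d\psi=0,\qquad\Omega(p)=\sup_{1\le t\le\theta(p)^4}\frac{Q(p+t\tau(p))-Q(p-t\tau(p))}{t^3}.\tag{2}$$

**Theorem 4.1.** *Suppose that $np_*(1-p_*)\to\infty$ and that (1) and (2) hold. Then*
$$\hat R^+=\hat R+(z+o_P(1))\,s_n.$$
*Moreover, for every $c>0$ and every sequence of valid bounds $\tilde R^+$,*
$$\limsup_n\mathbb P(\tilde R^+\le R+cs_n)\le\Phi(c-z)=\lim_n\mathbb P(\hat R^+\le R+cs_n).$$

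Condition (2) is automatic if the odds $p/(1-p)$ on the support of $\psi$ stay within a fixed factor of each other. In that case nothing is asked of $F$ beyond (1). The levels may tend to one, $\psi$ may be singular, and $s_n$ may have any order.

Suppose the theorem applies at each point of a fixed finite grid $\Lambda$. Then our procedure accepts the same thresholds as the normal bound $\hat R+zs_n$, with probability tending to one uniformly in $\alpha$. Indeed, the decisions at $\lambda$ differ only if the normal bound is within $o_P(s_n)$ of $\alpha$, and the limit law in (1) is continuous.

### 4.2 Unbounded weights

For a fixed $\psi$, write $\Psi(p)=\psi((0,p])$ and
$$\sigma^2=\iint\Psi'(F(r))\,\Psi'(F(r'))\,\{F(r\wedge r')-F(r)F(r')\}\,dr\,dr',$$
where both variables range over $\{0<F<1\}$.

**Corollary 4.2.** *Let $\psi$ and $F$ be fixed.*

*(a) Suppose that $\psi$ has a density that is bounded on compact subsets of $(0,1)$ and is $o(\{p(1-p)\}^{-1/2})$ at both ends. Suppose that $\Psi$ is differentiable at $F(r)$ for almost every $r$ with $0<F(r)<1$, and that $\sigma>0$. Then $\sigma<\infty$, and Theorem 4.1 applies with $s_n=\sigma/\sqrt n$.*

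*(b) Suppose that $\limsup_{u\downarrow0}\bar\psi(u)/\sqrt u>0$ and that $F$ is supported in $[0,1-h]$ for some $h>0$. Then no sequence of valid bounds satisfies $\sqrt n(\tilde R^+-R)\xrightarrow{d}N(z\sigma_0,\sigma_0^2)$ with $0<\sigma_0<\infty$.*

Part (a) contains the setting of Theorem 3.1 of [4], so the finite-sample guarantee costs nothing to first order there.

The density of a spectral risk at $1-u$ is at most $\bar\psi(u)/u$. Every spectral risk therefore falls under exactly one of the two conditions on $\psi$, according to whether $\bar\psi(u)=o(\sqrt u)$. For example, the proportional hazard risk $\bar\psi(u)=u^\gamma$ falls under (a) if $1/2<\gamma\le1$ and under (b) if $0<\gamma\le1/2$. For $\gamma<1$ it is not Hadamard differentiable at any $F$ supported below $1$, because its derivative toward a point mass at $1$ is infinite.

### 4.3 Explicit rates at extreme levels

Call $F$ *$B$-smooth* if the restriction of $Q$ to $[0,1]$ has a derivative that is bounded by $B$ and is $B$-Lipschitz. Put $h=1-Q(1)$. A distribution with a Lipschitz density that is bounded away from zero on its support $[0,1-h]$ is $B$-smooth for some $B$. The classical standard error $s_0$ is given by
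$$s_0^2=\frac1n\iint(p\wedge p'-pp')\,Q'(p)\,Q'(p')\,d\psi(p)\,d\psi(p').$$

**Theorem 4.3.** *Let $\beta\in[0,1)$ and $N=n(1-\beta)\ge2$.*

*(a) Let $F$ be $B$-smooth with $h=0$, and let $\psi$ be any distortion carried by $[\beta,1]$. With probability at least $1-2/N$,*
$$|\hat R^+-\hat R-zs_0|\le C_\delta B\,\frac{N^{1/4}\log^{12}N}{n}.$$

*(b) Let $F$ be uniform on $[0,1]$, $\beta\ge1/2$ and $N\ge N_0(\delta)$. Every valid bound for $\mathrm{VaR}_\beta$ satisfies*
$$\mathbb P\Big(\tilde R^+-\hat R-zs_0>\frac{zN^{1/4}}{3n}\Big)>\frac2N.$$

With $\beta=0$, part (a) gives the Bahadur–Kiefer order $n^{-3/4}$ [7], up to logarithms, uniformly over all distortions. For $\mathrm{VaR}_\beta$ and $\mathrm{CVaR}_\beta$ with $\beta\ge1/2$ and $Q'$ bounded below, $s_0\asymp\sqrt N/n$. The relative error is then $N^{-1/4}$ up to logarithms, which depends only on the expected number of tail observations. Part (b) concerns the correction that the normal bound needs; it is not a lower bound on expected width.

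When the scores stay away from $1$, an unseen extreme response limits how far into the tail one can go.

**Corollary 4.4.** *Let $F$ be fixed, with a Lipschitz density bounded away from zero on its support $[0,1-h]$. Consider $\mathrm{CVaR}_{\beta_n}$ with $\beta_n\ge1/2$ and $N\to\infty$.*

*(a) If $h=0$ or $n^{1/3}(1-\beta_n)\to\infty$, then $\hat R^+=\hat R+(z+o_P(1))s_0$.*

*(b) If $h>0$ and $n^{1/3}(1-\beta_n)\to0$, then every valid bound is at least $R+h/(2N)$ with probability at least $1-2\delta$, and $h/(Ns_0)\to\infty$.*

## 5 Conclusion and discussion

An observable correction turns the normal bound for an L-statistic into a finite-sample guarantee for every distortion risk measure. The correction remains negligible for unbounded weights and extreme levels, up to thresholds that no valid method can pass. Two questions remain.

**Reducing the constant.** The proof of Theorem 3.1 is effective, but the value of $A$ it gives is far too large for calibration sets of realistic size. One can split $\delta$ and take the smaller of $\hat R^+$ and a band-based bound. A correction with a practical constant would be more useful.

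**Weakening the tail condition.** Corollaries 4.2 and 4.4 show that some tail condition is needed, and that our bound reaches the right threshold in those two families. We have not shown that (2) is necessary for an individual pair $(\psi,F)$.

## References

1. M. Austern and L. Mackey. Efficient concentration with Gaussian approximation. arXiv:2208.09922, 2022.
2. R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.
3. S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. I. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM* 68, 2021.
4. C. Y.-C. Chen, J. Shen, Z. Deng and L. Lei. Conformal tail risk control for large language model alignment. arXiv:2502.20285, 2025.
5. N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14, 2005.
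6. T. Kania. Coherent risk from finite models. arXiv:2602.00784, 2026.
7. J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1967.
8. H. Liang and Z.-Q. Luo. A distribution optimization framework for confidence bounds of risk measures. arXiv:2306.07059, 2023.
9. D. M. Mason and G. R. Shorack. Necessary and sufficient conditions for asymptotic normality of L-statistics. *Ann. Probab.* 20, 1992.
10. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
11. J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
12. J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 2000.
13. I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* 82, 2010.
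14. Z. Shi, H. Xi, B. Jing and H. Wei. Occupancy-based quantile risk control. arXiv:2609.03104, 2026.
15. M. M. Siddiqui. Distribution of quantiles in samples from a bivariate population. *J. Res. Nat. Bur. Standards* 64B, 1960.
16. J. Snell, T. Zollo, Z. Deng, T. Pitassi and R. Zemel. Quantile risk control: a flexible framework for bounding the probability of high-loss predictions. *ICLR*, 2023.
17. P. Thomas and E. Learned-Miller. Concentration inequalities for conditional value at risk. *ICML*, 2019.
18. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
19. N. Vlassis and P. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

## Appendix A. Proofs

### A.1 Comparing the sample with the population

Write $r_i=Q(\xi_i)$ with $\xi_i$ i.i.d. uniform. Let $\Gamma$ be the empirical distribution function of the $\xi_i$ on $[0,1]$, extended by $\Gamma(u)=u$ elsewhere. Put $D(u)=\Gamma(u)-u$ and $V(u)=\inf\{u':\Gamma(u')\ge u\}$. Almost surely, for all real $u$, we have $0\le\Gamma(V(u))-u\le1/n$ and
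$$Q_{\hat F}(u)=Q(V(u)),\qquad Q_{\hat F}(u+D(u))\le Q(u)\le Q_{\hat F}(u+D(u)+1/n).\tag{3}$$

We also write $I$ for the closed interval that supports $\chi_I$. Let $p_I\in I$ attain $v_I$, and put $\tau_I=\tau(p_I)$ and $y_I=D(p_I)/\tau_I$.

On $I$, the function $\ell$ varies by at most $2\cdot4^{-j}$, and $\log v$ is $1$-Lipschitz as a function of $\ell$. The clipped part of $I$ has length at most $1/n$, and on the rest $dp=p(1-p)\,d\ell$. Hence, for $p\in I$,
$$|I|\le3\omega_I^2v_I,\qquad\tau_I\le\omega_I^2v_I,\qquad\frac1n\le\omega_I^2\tau_I,\qquad1\le\frac{\tau_I}{\tau(p)}\le\min\{1.3,\,1+0.6\,\omega_I\}.\tag{4}$$
Since $k_I(G)=\int\chi_I\tau\,d\kappa_G$ and $p\wedge p'-pp'\le n\tau(p)\tau(p')$, we also have
$$s(G)\le\sum_{I\in\mathcal P_j}k_I(G)\le2^jE_j^{(m)}(G).\tag{5}$$

Let $W_I$ be the smallest $W\ge\max\{1,|y_I|\}$ with the following property. For all $p\in I$ and $t\in\mathbb R$, with $u=p+t\tau(p)$, each of the three numbers
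$$u-V(u),\qquad D(u),\qquad D(u)+1/n$$
is within $\omega_IW\langle t\rangle\tau(p)$ of $y_I\tau(p)$.

**Lemma A.1.** *For $w\ge1$, $\mathbb P(W_I>80w)\le9e^{-w}$.*

*Proof.* We first show that on an interval of length $a$, with probability at least $1-4e^{-w}$,
$$\sup D-\inf D\le3\big(\sqrt{aw/n}+w/n\big).\tag{6}$$
As $D$ vanishes outside $(0,1)$, we may assume that the interval lies in $[0,1]$. Let it contain $m$ of the $\xi_i$. Given $m$, these are uniform on it. The DKW inequality [10] then gives $n(\sup D-\inf D)\le\sqrt{2mw}+|m-na|$, except with probability $2e^{-w}$. Bernstein's inequality gives $|m-na|\le\sqrt{2naw}+2w/3$, except with probability $2e^{-w}$. In that case $\sqrt m\le\sqrt{na}+\sqrt w$, and (6) follows.

For an integer $k\ge1$, let $I_k$ be $I$ enlarged by $32kw\tau_I$ on each side. By (4), its length is at most $67kw\omega_I^2v_I$. Apply (6) to each $I_k$ with $kw$ in place of $w$, and apply Bernstein's inequality at $p_I$. Except with probability $2e^{-w}+4\sum_ke^{-kw}\le9e^{-w}$, we get $|y_I|\le3w$ and
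$$|D(u)-D(p_I)|<28kw\omega_I\tau_I\qquad\text{for all }k\text{ and }u\in I_k.$$
In particular, $|D|<31kw\tau_I$ on $I_k$.

Take $u=p+t\tau(p)$ and $k=\lceil\langle t\rangle\rceil\le2\langle t\rangle$. Then $\Gamma$ is below $u$ at the left end of $I_k$ and above $u$ at the right end, so $V(u)\in I_k$. Also, $u-V(u)$ is within $1/n$ of $D(V(u))$. Each of the three numbers is therefore within $29kw\omega_I\tau_I$ of $y_I\tau_I$. By (4), it is within $40kw\omega_I\tau(p)$ of $y_I\tau(p)$. ∎

The next lemma holds in both directions. This is what makes the population nonlinearity observable.

**Lemma A.2.** *Let $(G,H,y)$ be $(F,\hat F,y_I)$ or $(\hat F,F,-y_I)$. Let $T\ge1$, $W=W_I$ and $e=e_I(G,3WT)$. Then*
$$|L_I^H(0)-L_I^G(0)+y\,k_I(G)|\le27W^3e,\qquad|k_I(H)-k_I(G)|\le27W^3e,\qquad e_I(H,T)\le109W^3e.$$

*Proof.* By (3) and the definition of $W_I$,
$$L_I^G(t-y-\omega_IW\langle t\rangle)\le L_I^H(t)\le L_I^G(t-y+\omega_IW\langle t\rangle).$$
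Both outer arguments are at most $3W\langle t\rangle$ in absolute value. So for $|t|\le T$,
$$|L_I^H(t)-L_I^G(0)-(t-y)k_I(G)|\le27W^3\langle t\rangle^3e.$$
Taking $t=0$ and $t=\pm1$ gives the first two claims. It follows that $|L_I^H(t)-L_I^H(0)-tk_I(H)|\le81W^3\langle t\rangle^3e$ and $\omega_Ik_I(H)\le28W^3e$, which give the third. ∎

Let $\mathcal A_j$ be the event that $3W_I\le T_I$ for all $I\in\mathcal P_j$. For $A\ge240$, Lemma A.1 and a sum over $i$ give
$$\mathbb P(\mathcal A_j^c)\le27\,(4e^{-A/240})^j.\tag{7}$$
Put $S=\int D\,d\kappa_F$ and $s=s(F)$. Then $S$ has mean zero and variance $s^2$.

**Lemma A.3.** *Let $A\ge240$, $j\le J$ and $w\ge1$. The following hold with $C$ independent of $A$.*

*(i) On $\mathcal A_j$, outside an event of probability $e^{-w}$,*
$$|R-\hat R-S|+|\hat s-s|\le Cw^3E_j^{(1)}(F),\qquad E_j^{(2)}(\hat F)\le Cw^3E_j^{(3)}(F).$$

*(ii) On $\mathcal A_j$, outside an event of probability $18e^{-jw}$, we have $E_j^{(1)}(F)\le Cw^3j^3E_j^{(2)}(\hat F)$.*

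*(iii) If $s>0$, then $\sup_c|\mathbb P(S\le cs)-\Phi(c)|\le E_j^{(1)}(F)/s$.*

*Proof.* Sums run over $\mathcal P_j$.

(i) For every $G$, the definition of $W_I$ at $t=0$ gives
$$\Big|\int D\,d\kappa_G-\sum y_Ik_I(G)\Big|\le\sum W_I\omega_Ik_I(G).\tag{8}$$
Since $R-\hat R=\sum\{L_I^F(0)-L_I^{\hat F}(0)\}$, Lemma A.2 with $T=1$ gives $|R-\hat R-S|\le28\sum W_I^3e_I(F,T_I)$.

Next, $s(G)$ is the $L^2$ norm of $\int D'\,d\kappa_G$ over an independent copy $D'$ of $D$. Applying (8) to that copy, and then Lemmas A.1 and A.2,
$$|\hat s-s|\le C\sum\big\{|k_I(\hat F)-k_I(F)|+\omega_Ik_I(F)+\omega_Ik_I(\hat F)\big\}\le C\sum W_I^3e_I(F,T_I).$$
Lemma A.2 with $T=T_I^2$ gives $E_j^{(2)}(\hat F)\le109\sum W_I^3e_I(F,T_I^3)$.

The coefficients of $W_I^3$ in these sums are deterministic, and $\|W_I^3\|_q\le Cq^3$ for $q\ge1$ by Lemma A.1. The inequalities of Minkowski and Markov with $q=w+1$ prove (i).

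(ii) By Lemma A.1 and Markov's inequality, the cells with $W_I\le80jw$ contribute at least half of $E_j^{(1)}(F)$, except with probability $18e^{-jw}$. For these cells, Lemma A.2 with $G=\hat F$ and $T=T_I$ gives $e_I(F,T_I)\le109(80jw)^3e_I(\hat F,T_I^2)$.

(iii) The variable $S$ is a sum of $n$ i.i.d. centered terms. By (4), each is bounded in absolute value by
$$\frac{\kappa_F((0,1])}n\le1.3\sum\frac{k_I(F)}{n\tau_I}\le1.3\,E_j^{(1)}(F).$$
The Berry–Esseen theorem bounds the error by $0.56$ times the sum of the third absolute moments divided by $s^3$ [13]. This gives (iii). ∎

### A.2 Proof of Theorem 3.1

Let $E=\min_jE_j^{(1)}(F)$, attained at $j_*$. Put $\rho=s/E$, with $\rho=0$ if $s=0$. By (5), $\rho\le2^{j_*}$. Put $\varepsilon=1/(1+\rho)$ and $l=1+\log(1+\rho)$. In Steps 1–3, no constant $C_\delta$ depends on $A$.

*Step 1: the linear term leaves some probability unused.* We claim that
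$$\mathbb P(S>zs+C_\delta E)\le\delta(1-\varepsilon/2).\tag{9}$$
This is trivial if $s=0$. If $0<\rho\le4/\delta$, Chebyshev's inequality makes the left side at most $\delta/2$.

If $\rho>4/\delta$, choose $C_\delta$ with $1-\Phi(z+C_\delta\delta/4)\le\delta/2$. Convexity of $1-\Phi$ on $[0,\infty)$ gives $1-\Phi(z+C_\delta/\rho)\le\delta-2/\rho$. By Lemma A.3(iii), the left side of (9) is at most $\delta-1/\rho\le\delta-\varepsilon$.

*Step 2: the sample detects $E$.* Take $w=\log\{120/(\delta\varepsilon)\}\le C_\delta l$. Discard the exceptional event of Lemma A.3(i) at level $j_*$, and those of Lemma A.3(ii) at all levels. Their total probability is at most $30e^{-w}=\delta\varepsilon/4$.

Choose $M=M(\delta)\ge2$ such that $\rho\ge M$ implies $Cw^3\le\rho/2$, where $C$ is the constant of Lemma A.3. Call $j$ *coarse* if $2^jM\le\rho$, and *fine* otherwise. Then $j_*$ is fine, and
$$\sum_{j\text{ fine}}2^{-j}\le\min\{1,2M/\rho\}\le4M\varepsilon.$$
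By (7), for $A$ large in terms of $\delta$ we have $\mathbb P(\mathcal A_j^c)\le16^{-j}\delta/(16M)$ for all $j$. Discard $\mathcal A_j^c$ for all fine $j$, at a further cost of at most $\delta\varepsilon/4$. Finally, discard the event in (9). What remains has probability at least $1-\delta$.

On the remaining event, $E\le Cw^3j^3E_j^{(2)}(\hat F)$ for every fine $j$. If $j$ is coarse, then $\rho\ge M$, so $\hat s\ge s/2$, and (5) gives $E_j^{(2)}(\hat F)\ge2^{-j}s/2\ge E$. Altogether,
$$R-\hat R\le z\hat s+C_\delta l^3E,\qquad s\le\hat s+C_\delta l^3E,\qquad E\le C_\delta l^3\hat\Delta.\tag{10}$$

*Step 3: removing the population quantities.* We show that $l^3E\le C_\delta\Pi(\hat\Delta,\hat s)$. This is clear if $l^3E\le\hat\Delta$. Otherwise $E>0$, so $\hat\Delta>0$ by (10), and
$$e^{l-1}=1+\frac sE\le1+C_\delta l^3+l^3\,\frac{\hat s}{\hat\Delta}.$$
Taking logarithms gives $l\le C_\delta\log(e^6+\hat s/\hat\Delta)$. Hence $l^3E\le C_\delta l^6\hat\Delta\le C_\delta\Pi(\hat\Delta,\hat s)$.

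By (10), $R\le\hat R^+$ once $A$ is large in terms of $\delta$. The same argument with $-S$ in (9) treats $\hat R^-$. This proves (a).

*Step 4: the width.* Let $a=j^3E_j^{(3)}(F)$. By Lemma A.3(i), with probability at least $1-e^{-w}-16^{-j}$, both $|\hat s-s|$ and $\hat\Delta$ are at most $Cw^3a$. Then $\Pi(\hat\Delta,\hat s)\le\Pi(Cw^3a,\,s+Cw^3a)\le C'w^3\,\Pi(a,s)$, which proves (b). ∎

### A.3 Proof of Theorem 3.2

The argument is that of [3], with Fatou's lemma in place of continuity. Suppose that $\Lambda_0=\{\lambda:R_\psi(F_\lambda)>\alpha\}$ is nonempty. Choose $\lambda_k\in\Lambda_0$ decreasing to $\inf\Lambda_0$, and equal to it if the infimum is attained. If $\hat\Lambda$ meets $\Lambda_0$, then $\hat R^+(\lambda_k)\le\alpha<R_\psi(F_{\lambda_k})$ for all large $k$. By Theorem 3.1(a) and Fatou's lemma, this has probability at most $\delta$.

A selected response has score at most $r_{\hat\lambda}(x)$, and $R_\psi$ is monotone. This gives the second claim. ∎

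### A.4 Proof of Theorem 4.1

It suffices to prove the expansion along a further subsequence of any subsequence, so we pass to subsequences freely. Let $v_*=p_*(1-p_*)$ and $K_a=\{|\theta|\le a\}$. For fixed $a$ and large $n$ there is no clipping on $K_a$. On that set, $v(p)=p(1-p)\asymp v_*$ and $\theta'=1/v$. Also $|K_a|\asymp v_*$.

*Step 1: perturbing the sample.* The function $\phi_n=\varphi_n\circ Q$ is nondecreasing with $\int_0^1\phi_n^2=1$, so $|\phi_n(p)|\le\{p(1-p)\}^{-1/2}$. The images of the measures $\sqrt v\,d\phi_n$ under $\theta$ are therefore eventually bounded on each compact set. We may assume that they converge vaguely to a measure $\mu$ on $\mathbb R$.

For a smooth $f$ supported in $(-a,a)$, put $g_f(u)=u+\tau(u)f(\theta(u))$. Then $g_f$ is the identity off $K_a$, and $g_f'=1+O((nv_*)^{-1/2})$. For large $n$ it is increasing, and the law of $g_f(\xi_1)$ has $\chi^2$-divergence $O(1/n)$ from the uniform law. By contiguity, the expansion in (1) also holds for the sample $Q(g_f(\xi_i))$.

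By Fubini's theorem,
$$\sqrt n\int_0^1(\phi_n\circ g_f-\phi_n)=\sqrt n\int\{p-g_f^{-1}(p)\}\,d\phi_n(p)\to\mu(f).$$
In the same way, $\phi_n\circ g_f-\phi_n$ has $L^1$ norm $O(n^{-1/2})$. Its supremum norm is $O(v_*^{-1/2})$, so its variance tends to zero. Subtracting the two expansions gives
$$\frac1{s_n}\int\{Q(g_f(V(p)))-Q(V(p))\}\,d\psi(p)\xrightarrow{P}\mu(f).\tag{11}$$

*Step 2: removing the randomness.* View $(p-V(p))/\tau(p)$ as a process indexed by $\theta\in[-a,a]$. By Lemma A.1 and a union bound over the $O(4^j)$ cells of level $j$ that meet $K_a$, this process is asymptotically equicontinuous and differs from $D/\tau$ by $o_P(1)$. By Lindeberg's theorem, it converges along a subsequence to a continuous centered Gaussian process. Such a process gives positive probability to every ball around zero. So for each $\eta>0$, the event
$$\mathcal B=\{|V(p)-p|\le\eta\tau(p)/2\text{ on }K_a\}$$
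has probability bounded away from zero for large $n$. On $\mathcal B$, uniformly on $K_a$,
$$g_f(V(p))=V(p)+\tau(p)\{f(\theta(p))+o(1)\}.$$

For $c<b$, let $M_n^{b,c}$ be the image under $\theta$ of the deterministic measure $s_n^{-1}\{Q(p+b\tau(p))-Q(p+c\tau(p))\}\,\psi(dp)$. Take $0\le f\le1$. The difference
$$Q(g_{(b+\eta)f}(V(p)))-Q(g_{(c-\eta)f}(V(p)))$$
is nonnegative. On $\mathcal B$, it is at least $Q(p+b\tau(p))-Q(p+c\tau(p))$ wherever $f(\theta(p))=1$. By (11), $\limsup M_n^{b,c}(\{f=1\})\le(b-c+2\eta)\mu(f)$. Hence $\limsup M_n^{b,c}(K)\le(b-c)\mu(K)$ for every compact $K$.

Now let $c<0<b$ and $\eta<\min\{b,-c\}$, and let $f$ be supported in an open set $O\subset(1-a,a-1)$. On $\mathcal B$, the difference
$$Q(g_{(b-\eta)f}(V(p)))-Q(g_{(c+\eta)f}(V(p)))$$
vanishes unless $\theta(p)\in O$; for $p\notin K_a$ this uses the monotonicity of $V$. Where $\theta(p)\in O$, it is at most $Q(p+b\tau(p))-Q(p+c\tau(p))$. Hence $\liminf M_n^{b,c}(O)\ge(b-c)\mu(O)$.

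Thus $M_n^{b,c}\to(b-c)\mu$ vaguely whenever $c<0<b$. Since $M_n^{b,c}=M_n^{b,0}+M_n^{0,c}$ and the upper bound holds for each term, both terms converge too.

*Step 3: the nonlinearity vanishes.* Fix a cell $I=(j,i)$, and regard $\chi_I$ as a function of $\theta$. By Step 2,
$$\{L_I^F(t)-L_I^F(0)\}/s_n\to t\,\mu(\chi_I)\qquad\text{for every }t.$$
By monotonicity, the convergence is uniform on $|t|\le T_I^3$. Since $\omega_I=2^{-j}$ for large $n$, we get $e_I(F,T_I^3)/s_n\to2^{-j}\mu(\chi_I)$.

For fixed $j$ and large $|i|$, we have $T_I^3\le\theta^4$ on $I$, and so $e_I(F,T_I^3)\le2\int\chi_I\Omega\,d\psi$. Condition (2) now shows that $\mu$ is finite and that $\limsup E_j^{(3)}(F)/s_n\le2^{-j}\mu(\mathbb R)$. There are therefore levels $j_n\to\infty$, $j_n\le J$, with $j_n^3E_{j_n}^{(3)}(F)=o(s_n)$.

By Lemma A.3(i) and (1), $S/s_n\xrightarrow{d}N(0,1)$, so $\liminf s/s_n\ge1$. Lemma A.3(iii) then gives $S/s\xrightarrow{d}N(0,1)$, so $s/s_n\to1$. Theorem 3.1(b) yields $\hat R^\pm=\hat R\pm(z+o_P(1))s_n$, and with it the limit $\Phi(c-z)$.

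*Step 4: optimality.* We use local alternatives, as in [12] and [18, Chapters 6, 7 and 15]. By (1) and Feller's theorem, $\varphi_n$ satisfies Lindeberg's condition. Truncating and recentering gives mean-zero functions $\tilde\varphi_n$ with $\|\tilde\varphi_n\|_\infty=o(\sqrt n)$ and $\|\tilde\varphi_n-\varphi_n\|_2\to0$. For $b>c$, let $dG_n=(1+b\tilde\varphi_n/\sqrt n)\,dF$. The log likelihood ratio of the sample is $bn^{-1/2}\sum\varphi_n(r_i)-b^2/2+o_P(1)$.

By Le Cam's third lemma, $(\hat R^--R)/s_n\xrightarrow{d}N(b-z,1)$ under $G_n$. Since $\hat R^-$ is a lower confidence bound under $G_n$, this forces $R_\psi(G_n)\ge R+(b-o(1))s_n$. For large $n$, the event $\{\tilde R^+\le R+cs_n\}$ therefore has probability at most $\delta$ under $G_n$. By the Neyman–Pearson lemma, its probability under $F$ is at most $\Phi(b-z)+o(1)$. Let $b\downarrow c$. ∎

### A.5 Proof of Corollary 4.2

(a) The density is at most $c\{p(1-p)\}^{-1/2}$ for some $c$. Integrating gives $|\Psi(u')-\Psi(u)|\le4c|u'-u|/\sqrt{u(1-u)}$. So for $0<F(r)<1$, the variable
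$$\sqrt n\,\big\{\Psi(\hat F(r))-\Psi(F(r))-\Psi'(F(r))(\hat F(r)-F(r))\big\}$$
is bounded in $L^2$, uniformly in $r$ and $n$. For almost every such $r$ it tends to zero in probability, and hence in $L^1$. Where $F(r)\in\{0,1\}$, we have $\hat F(r)=F(r)$. Integrating over $r$ and using dominated convergence proves (1) with
$$\varphi(r')=\frac1\sigma\int_{\{0<F<1\}}\Psi'(F(r))\,\big(F(r)-\mathbf 1\{r'\le r\}\big)\,dr.$$
This function is nondecreasing, and $\sigma\le c$ by Minkowski's inequality.

For (2), fix $\eta>0$. For large $a$ and $n$, the density is at most $\eta\{p(1-p)\}^{-1/2}$ on $\{|\theta|>a\}$. Let $t\ge1$ and $u\in[0,1]$. If $p\le1/2$ and $|p-u|\le t\tau(p)$, then $|\sqrt p-\sqrt u|\le t/\sqrt n$. The symmetric statement holds for $p\ge1/2$. By the definition of $Q$,
$$\int_{|\theta|>a}\{Q(p+t\tau(p))-Q(p-t\tau(p))\}\,d\psi\le\sup_{u\in[0,1]}\psi\{p:|\theta(p)|>a,\ |p-u|\le t\tau(p)\}\le\frac{C\eta t}{\sqrt n}.$$
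Bounding the supremum in $\Omega$ by $8$ times the sum over $t=1,2,4,\dots$ gives $\int_{|\theta|>a}\Omega\,d\psi\le C\eta/\sqrt n$. Finally, $p_*\in(0,1)$ is fixed, so Theorem 4.1 applies.

(b) We use the contamination argument of Bahadur and Savage [2]. Let $G$ be the mixture of $F$ and a point mass at $1$, with weights $1-u$ and $u$. Then $R_\psi(G)\ge R+h\bar\psi(u)$, and $\mathbb P_G\ge(1-u)^n\mathbb P_F$ as laws of the sample. Every valid bound therefore satisfies
$$\mathbb P_F\big(\tilde R^+<R+h\bar\psi(u)\big)\le\delta(1-u)^{-n}.\tag{12}$$
Take $u_k\to0$ with $\bar\psi(u_k)\ge c\sqrt{u_k}$ for some $c>0$, and take $n_k=\lfloor\eta/u_k\rfloor$. The stated limit would give $\Phi(ch\sqrt\eta/\sigma_0-z)\le\delta e^\eta$. This is false for small $\eta>0$. ∎

### A.6 Proof of Theorem 4.3

(a) For all $p\in(0,1]$ and all real $t$,
$$|Q(p+t\tau(p))-Q(p)-t\tau(p)Q'(p)|\le B\langle t\rangle^2/n.$$
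If $p+t\tau(p)\in[0,1]$, this is Taylor's theorem. Otherwise $|t|\tau(p)\ge p(1-p)$, which forces $\tau(p)\le\langle t\rangle/n$, and the left side is at most $B|t|\tau(p)$.

It follows that the supremum in $e_I(F,T)$ is at most $2Bn^{-1}\int\chi_I\,d\psi$ for every $T$. By Minkowski's inequality, it also follows that $|s-s_0|\le B/n$. Moreover, $k_I(F)\le B\tau_I\int\chi_I\,d\psi$. On cells that meet $[\beta,1]$, we have $\tau_I\le1.3\sqrt N/n$ and $(nv_I)^{-1/4}\tau_I=\sqrt{n\tau_I}/n$. Summing over cells,
$$E_j^{(3)}(F)\le CB\,\frac{2^{-j}\sqrt N+N^{1/4}}n,\qquad s\le CB\,\frac{\sqrt N}n.\tag{13}$$
Apply Theorem 3.1(b) with $j=\lceil\log_{16}N\rceil$ and $w=1+\log N$.

(b) Here $s_0=\sqrt{\beta N}/n$. Put $a=zs_0$ and $\eta=N^{-1/4}$, so that $a\eta/2\ge zN^{1/4}/(3n)$. Suppose that the claim fails. Then the event $\mathcal E=\{\tilde R^+>\hat R+a(1+\eta/2)\}$ has probability at most $2/N$ under $F$.

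Let $G$ have density $1+\eta$ on $[\beta-4a,\beta-2a]$, density $1-\eta$ on $[\beta-2a,\beta]$, and density $1$ elsewhere on $[0,1]$. Its $\beta$-quantile is $\beta$. Its $\chi^2$-divergence from $F$ is $4a\eta^2\le4z/n$. By the Cauchy–Schwarz inequality, $\mathbb P_G(\mathcal E)\le e^{2z}\sqrt{2/N}$.

We have $G(\beta-a(1+\eta/2))\ge p_1:=\beta-a(1-\eta/2)$, and $np_1(1-p_1)=\beta N\{1+O(N^{-1/2})\}$. By the Berry–Esseen theorem,
$$\mathbb P_G(\tilde R^+<\beta)\ge\mathbb P\{\mathrm{Bin}(n,p_1)\ge n\beta\}-\mathbb P_G(\mathcal E)\ge\Phi(-z+z\eta/2)-C_\delta N^{-1/2}.$$
This exceeds $\delta$ for $N\ge N_0(\delta)$, which contradicts validity. ∎

### A.7 Proof of Corollary 4.4

Since $Q'$ is bounded above and below and $\beta_n\ge1/2$, we have $s_0\asymp\sqrt N/n$. Hence $1/(Ns_0)\asymp\{n^{1/3}(1-\beta_n)\}^{-3/2}$.

(a) Write $Q=Q_0+h\mathbf 1_{(1,\infty)}$, where $Q_0$ is continuous and constant on each side of $[0,1]$. The quantities $e_I$ and $s$ are subadditive in $Q$, and the estimates leading to (13) apply to $Q_0$.

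If $t\ge1$ and $p+t\tau(p)>1$, then $t\ge\sqrt{n(1-p)}$. So the jump adds to each of $E_j^{(3)}(F)$ and $|s-s_0|$ at most
$$2h\int\min\{1,(n(1-p))^{-3/2}\}\,d\psi(p)\le\frac{6h}N=o(s_0).$$
Thus $s/s_0\to1$ and $E_j^{(3)}(F)/s_0=O(2^{-j})+o(1)$, uniformly in $j$. Apply Theorem 3.1(b) with $j\to\infty$ slowly.

(b) Take $u=1/(2n)$ in (12). Then $\bar\psi(u)=1/(2N)$ and $(1-u)^n\ge1/2$. ∎
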